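\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\wa}{\mathbf{a}}
\newcommand{\wb}{\mathbf{b}}
\newcommand{\wc}{\mathbf{c}}
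\newcommand{\sx}{\mathsf{x}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}

\title{Weak Order One for Wong--Zakai Approximations of\\ Smooth Pathwise Control Problems and Degenerate Stochastic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pathwise dual bounds for stochastic control can be computed by truncating an expansion of the Brownian motion and solving a Hamilton--Jacobi equation along each sample. With $n$ terms, the strong error is in general no better than $n^{-1/2}$, and shocks obstruct the usual argument for a higher weak order. We prove that the weak error of the Karhunen--Lo\`eve truncation is $O(1/n)$, which is optimal. We assume control-affine dynamics, $C_b^\infty$ coefficients, a Lipschitz terminal cost, and a convex control cost whose conjugate is smooth with bounded higher derivatives. The same rate holds for the terminal flow of every stochastic differential equation with $C_b^\infty$ vector fields. Both results cover all H\"older functionals of the solution on a compact set of initial states, and so give order one in the $1$-Wasserstein distance. No ellipticity, H\"ormander or UFG condition is imposed. For any other orthonormal expansion, $1/n$ is replaced by the mean-square error of the driving path. For dyadic piecewise linear paths, the weak error has an expansion to every order in $1/n$.
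\end{abstract}

\section{Introduction}

A numerical method for a stochastic control problem usually returns a policy, whose cost bounds the optimal value from above. Pathwise duality~\cite{DB,Rogers,DFG,HLLR} supplies a bound from below. The controller is shown the whole Brownian path and pays a martingale penalty for this information:
\begin{equation}\label{eq:dual-intro}
V\ \ge\ V_{\mathrm{lower}}:=\bE\left[\inf_u\left\{\int_0^T r(X_t^u,u_t)\,\dd t+g(X_T^u)-\int_0^T z(t,X_t^u)\,\dd W_t\right\}\right].
\end{equation}
Lauri\`ere and Yang~\cite{LY} built a numerical method on \eqref{eq:dual-intro}, with $z$ given by a neural network. They describe the inner infimum by a stochastic Hamilton--Jacobi (HJ) equation, replace $W$ by the first $n$ terms of its Karhunen--Lo\`eve expansion, and average the solutions $v_n$ of the resulting deterministic equations.

This average is a lower bound only up to the truncation bias, which is not estimated in~\cite{LY}. The pathwise error can be of order $n^{-1/2}$. One hopes that the bias is of order $1/n$, as it is for smooth functions of the solution of a stochastic differential equation (SDE). The inner value, however, is not a smooth function of the noise. Even for smooth data, it has a kink wherever two optimal trajectories compete. The established theory for nonsmooth test functions requires the noise to regularize the problem. Here the value depends on a continuum of characteristics, all driven by one finite-dimensional Brownian motion, and that theory does not apply.

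We show that Wong--Zakai approximations keep their weak order for H\"older functionals, however degenerate the noise is.

\vskip 2pt
\noindent\textbf{Related works.}
Talay and Tubaro~\cite{TT} expanded the weak error of time discretizations for smooth test functions. Bally and Talay~\cite{BT} obtained order one for the Euler scheme and measurable test functions under a uniform H\"ormander condition. Kusuoka~\cite{Kusuoka} and Lyons and Victoir~\cite{LV} constructed high-order schemes for Lipschitz test functions under the UFG condition, which asks that the Lie brackets span a finitely generated module.

In Wasserstein distances, Davie~\cite{Davie} reached order one under a nondegeneracy condition. Alfonsi, Jourdain and Kohatsu-Higa~\cite{AJK} reached it up to a logarithm for the marginals of the elliptic Euler scheme. The closest result without nondegeneracy that we know is due to Flint and Lyons~\cite{FL}. For smooth vector fields, they obtain every order below one, using a scheme with additional random variables that imitate the L\'evy areas.

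Strong rates for Gaussian rough paths are proved in~\cite{FR}. For stochastic HJ equations, Wong--Zakai convergence follows from~\cite{CFO,DFG}, and Seeger~\cite{Seeger} gives pathwise error estimates and convergence in distribution for monotone schemes. We are not aware of an earlier weak rate for these equations that exceeds the strong one. Duality with controlled volatility, which we do not treat, is studied in~\cite{HLLR,BdF,ACLLS}.

\vskip 2pt
\noindent\textbf{Main contributions.}
Theorem~\ref{thm:control} concerns the inner problem, for smooth control-affine problems satisfying Assumption~\ref{ass}. It bounds the weak error by the mean-square error of the driving path, for any orthonormal expansion. For dyadic piecewise linear paths it also gives a full error expansion, so that extrapolation reduces the bias of the dual bound to any order. Theorem~\ref{thm:flow} proves the same statements for the terminal flow of an arbitrary SDE with $C_b^\infty$ vector fields. Thus, for these approximations and H\"older test functions, the H\"ormander and UFG conditions can be removed with no loss of order. The corresponding statement for the Euler scheme is false (see \S~\ref{sec:euler}).

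The proof uses the hypoellipticity of the iterated integrals of $(t,W)$, which holds whatever the equation is. We split the time interval into $m$ blocks and record the iterated integrals of length at most $L$ on each. Bounded functions of these data have weak error $C_Lm^\beta/n$, with $\beta$ \emph{independent of $L$}. The same data determine the solution up to an error $m^{-A}$, with $A$ arbitrarily large when $L$ is large. Summing over dyadic $m$ gives order one.

The use of iterated integrals as universal coordinates comes from~\cite{Kusuoka,LV}. Balancing an approximation error against the cost of integrating by parts is in the spirit of Bally and Caramellino~\cite{BC}.

\vskip 2pt
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} contains the setting and the results. Section~\ref{sec:iterated} estimates iterated integrals, and Section~\ref{sec:weak} turns these estimates into a criterion for weak order one. We verify the criterion in Section~\ref{sec:apply}. Section~\ref{sec:examples} gives examples on sharpness, and Section~\ref{sec:conclusion} lists remaining questions.

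\section{Dual bounds and their Wong--Zakai approximation}\label{sec:problem}

We take $T=1$. Let $W$ be a $d$-dimensional Brownian motion, and let
\[
V=\inf_u\bE\left[\int_0^1r(X^u_t,u_t)\,\dd t+g(X^u_1)\right],\qquad
\dd X^u_t=b(X^u_t,u_t)\,\dd t+\sigma(X^u_t)\,\dd W_t,\quad X_0^u=x_0\in\R^d.
\]
The controls are progressively measurable, take values in $U\subset\R^k$, and satisfy $\bE\int_0^1|u_t|^2\dd t<\infty$. We write $C_b^\infty$ for the bounded smooth functions with bounded derivatives of every order.

\begin{assumption}\label{ass}
The data satisfy the following conditions.
\begin{enumerate}
\item $b(x,u)=b_0(x)+b_1(x)u$ and $r(x,u)=r_0(x)+\langle r_1(x),u\rangle+\ell(u)$. The functions $b_0,b_1,r_0,r_1,\sigma$ and the penalty integrand $z(t,x)$ are of class $C_b^\infty$.
\item $\ell$ is the convex conjugate of a smooth convex function $\ell^*:\R^k\to\R$ whose derivatives of each order $\ge2$ are bounded, and $U=\{\ell<\infty\}$.
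\item $g$ is Lipschitz.
\end{enumerate}
\end{assumption}

This includes quadratic control costs. It also includes entropy-regularized problems with finitely many actions, for which $\ell^*(q)=\log\sum_i e^{q_i}$. The matrix $\sigma$ may be degenerate, and no convexity in $x$ is required.

Let $\Pi$ be an orthogonal projection of finite rank on $L^2[0,1]$, and let $e_0,\dots,e_{n-1}$ be an orthonormal basis of its range. Define
\begin{equation}\label{eq:WPi}
W^\Pi_t=\sum_{i<n}\xi_i\int_0^te_i(s)\,\dd s,\qquad \xi_i=\int_0^1e_i\,\dd W\in\R^d,\qquad
\eps(\Pi)=\sup_J\|(\Id-\Pi)1_J\|_{L^2}^2,
\end{equation}
where $J$ runs over the subintervals of $[0,1]$. Thus $\eps(\Pi)\in(0,1]$ is the largest variance of an increment of a coordinate of $W-W^\Pi$. The Karhunen--Lo\`eve truncation has $e_i(t)=\sqrt2\cos((i+\frac12)\pi t)$, and
\[
\eps(\Pi)\le\sum_{i\ge n}\frac{8}{(i+\frac12)^2\pi^2}\le\frac1n.
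\]
We write $\Pi_n$ for the projection onto step functions on the uniform grid of mesh $1/n$. Then $W^{\Pi_n}$ is the piecewise linear interpolation of $W$, and again $\eps(\Pi_n)\le1/n$.

As in~\cite[Section 4.1]{LY}, the approximate inner problem is
\begin{equation}\label{eq:inner}
\begin{aligned}
v^\Pi(x)&=\inf_{u}\left\{\int_0^1\Big(r(x_t,u_t)+\tfrac12\Tr(\sigma J_xz)(t,x_t)-\langle z(t,x_t),\dot W^\Pi_t\rangle\Big)\dd t+g(x_1)\right\},\\
\dot x_t&=b(x_t,u_t)-\tfrac12(\nabla\sigma:\sigma)(x_t)+\sigma(x_t)\dot W^\Pi_t .
\end{aligned}
\end{equation}
The path starts at $x$, the infimum is over $L^2([0,1];U)$, $J_xz$ is the Jacobian of $z$, and $(\nabla\sigma:\sigma)_i=\sum_{j,l}(\partial_l\sigma_{ij})\sigma_{lj}$. The solution $v$ of the stochastic HJ equation at time $0$, which is the infimum in \eqref{eq:dual-intro}, is understood as the Wong--Zakai limit of $v^\Pi$, as in~\cite{DFG,LY}. Its existence is part of the next theorem. We denote by $[\varphi]_\alpha$ the $\alpha$-H\"older seminorm of a functional with respect to the supremum norm.

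\begin{theorem}[Pathwise control]\label{thm:control}
Let Assumption~\ref{ass} hold and let $K\subset\R^d$ be compact. As $\eps(\Pi)\to0$, $v^\Pi$ converges in probability in $C(K)$ to a limit $v$. Let $\alpha\in(0,1]$ and let $\varphi:C(K)\to\R$ satisfy $[\varphi]_\alpha<\infty$.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $\alpha$, $K$ and the data, such that for every $\Pi$,
\[
|\bE\varphi(v^\Pi)-\bE\varphi(v)|\le C[\varphi]_\alpha\,\eps(\Pi).
\]
\item[(b)] There are numbers $c_1,c_2,\dots$ such that, for every $R\ge1$ and $n\in\{1,2,4,\dots\}$,
\[
\bE\varphi(v^{\Pi_n})=\bE\varphi(v)+\sum_{j=1}^{R-1}\frac{c_j}{n^j}+O(n^{-R}).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Stochastic flows]\label{thm:flow}
Let $V_0,\dots,V_d$ be $C_b^\infty$ vector fields on $\R^{d'}$ and let $K\subset\R^{d'}$ be compact. Let $\Phi$ be the flow from time $0$ to time $1$ of
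\[
\dd Z_t=V_0(Z_t)\,\dd t+\sum_{j=1}^dV_j(Z_t)\circ\dd W^j_t,
\]
and let $\Phi^\Pi$ be the flow of the ordinary differential equation with $W^\Pi$ in place of $W$. Then (a) and (b) hold with $\Phi^\Pi,\Phi$ in place of $v^\Pi,v$, for every $\alpha$-H\"older functional $\varphi$ on $C(K;\R^{d'})$.
\end{theorem}

\begin{remark}
By Kantorovich duality for the metric $\|\cdot\|_\infty^\alpha$, part (a) yields a coupling with $\bE\|v^\Pi-v\|_{C(K)}^\alpha\le C\eps(\Pi)$. For $\alpha=1$ this is the Wasserstein bound. Small $\alpha$ gives more. For any $N,\delta>0$, the $n$-term Karhunen--Lo\`eve solution can be coupled with the exact one so that they differ by at most $n^{-N}$, outside an event of probability $O(n^{-1+\delta})$. The same is true for flows.
\end{remark}

\begin{corollary}[Bias of the dual bound]\label{cor}
Under Assumption~\ref{ass}, $V_{\mathrm{lower}}=\bE v(x_0)\le V$. The $n$-term Karhunen--Lo\`eve solution $v_n$ satisfies $|\bE v_n(x_0)-V_{\mathrm{lower}}|\le C/n$. Moreover, let $\lambda_0,\dots,\lambda_{R-1}$ solve $\sum_i\lambda_i2^{-ij}=1_{\{j=0\}}$ for $0\le j<R$. Then, for dyadic $n$,
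\[
\sum_{i<R}\lambda_i\,\bE v^{\Pi_{2^in}}(x_0)=V_{\mathrm{lower}}+O(n^{-R}).
\]
\end{corollary}

\begin{proof}
Insert an admissible adapted control in \eqref{eq:inner} and let $n\to\infty$ along the dyadic projections $\Pi_n$. By the Wong--Zakai theorem~\cite[Chapter 17]{FV}, $v(x_0)$ is at most the cost of this control minus the centered variable $\int_0^1z(t,X^u_t)\,\dd W_t$. Hence $\bE v(x_0)\le V$. The rest is Theorem~\ref{thm:control} with $\varphi(f)=f(x_0)$.
\end{proof}

\section{Iterated integrals of the approximate path}\label{sec:iterated}

Fix $\Pi$, put $\eps=\eps(\Pi)$, and let $\cG$ be the $\sigma$-field generated by $W^\Pi$. Constants never depend on $\Pi$. We use throughout that, on a fixed finite sum of Wiener chaoses, all $L^p$ norms $\|\cdot\|_p$ and all Malliavin--Sobolev norms $\|\cdot\|_{k,p}$ with $1<p<\infty$ are equivalent to $\|\cdot\|_2$; see~\cite{Nualart}.

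For a path $w$ in $\R^d$, set $w^0_t=t$. For a word $\wa=a_1\cdots a_l$ in the letters $0,\dots,d$ and an interval $I=[s,t]$, let
\[
S^\wa_I(w)=\int_{s<t_1<\dots<t_l<t}\dd w^{a_1}_{t_1}\cdots\dd w^{a_l}_{t_l},
\]
with Stratonovich integrals when $w=W$. The weight $|\wa|$ counts the letter $0$ twice and every other letter once, so that $\|S^\wa_I(W)\|_2\le C|I|^{|\wa|/2}$. Define
\[
\bar S^\wa_I=\bE[S^\wa_I(W)\mid\cG],\qquad \cU^\wa_I=S^\wa_I(W)-\bar S^\wa_I,\qquad \cD^\wa_I=S^\wa_I(W^\Pi)-\bar S^\wa_I,\qquad \eps_I=\min(\eps,|I|).
\]
The fluctuation $\cU$ has size $\sqrt\eps$, but the conditional bias $\cD$ has size $\eps$.

\begin{lemma}\label{lem:iterated}
For every word $\wa$ of weight $k\ge1$ there is a constant $C$ such that, for all $\Pi$ and $I$,
\[
\|\cU^\wa_I\|_2\le C\eps_I^{1/2}|I|^{(k-1)/2},\qquad \|\cD^\wa_I\|_2\le C\eps_I|I|^{k/2-1}.
\]
In particular, $\|S^\wa_I(W^\Pi)\|_p\le C_p|I|^{k/2}$ for all $p<\infty$.
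\end{lemma}

As in the strong estimates of~\cite{FR}, we treat low weights directly and higher weights by subdivision.

\begin{proof}
{\bf Step 1.} We bound $\cU$. When $|I|\le\eps$, the bound follows from $\|S_I^\wa(W)\|_2\le C|I|^{k/2}$.

In general, conversion to It\^o integrals writes $S^\wa_I(W)$ as a constant plus finitely many multiple Wiener integrals. Each kernel $f$, of order $j$ say, is supported in $I^j$ and is a polynomial on each simplex given by an ordering of the variables. By scaling, its sections in one variable, extended by zero, have total variation at most $C|I|^{(k-j)/2}$. Such a section is a mixture of indicators of intervals, with a signed mixing measure of at most this mass. Its image under $\Id-\Pi$ therefore has norm at most $C\sqrt\eps\,|I|^{(k-j)/2}$.

Conditioning on $\cG$ replaces $f$ by $\Pi^{\otimes j}f$. Applying the projections one variable at a time gives
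\[
\|f-\Pi^{\otimes j}f\|^2\le C\eps|I|^{k-j}|I|^{j-1},
\]
which is the first bound.

{\bf Step 2.} We bound $\cD$ when $k\le4$. Let $\Pi(s,t)=\sum_ie_i(s)e_i(t)$. By Wick's formula,
\begin{equation}\label{eq:wick}
S^\wa_I(W^\Pi)=\sum_\pi \mathbf I_{j(\pi)}\big(\Pi^{\otimes j(\pi)}f^\Pi_\pi\big).
\end{equation}
Here $\pi$ runs over sets of disjoint pairs of positions, the two positions of a pair carrying the same nonzero letter. The multiple Wiener integral $\mathbf I_{j(\pi)}$ acts on the $j(\pi)$ unpaired positions with nonzero letters. To obtain $f^\Pi_\pi$, multiply the indicator of the simplex by $\prod_{\{i,i'\}\in\pi}\Pi(t_i,t_{i'})$, and integrate the paired variables and those with letter $0$. We claim that there are kernels $f_\pi$, independent of $\Pi$, with
\begin{equation}\label{eq:kernel}
\|f^\Pi_\pi-f_\pi\|_{L^2}\le C\eps_I|I|^{k/2-1}.
\end{equation}
For $\pi=\emptyset$ the kernel does not depend on $\Pi$.

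Suppose that $\pi$ has one pair, and fix all other variables. The integral over the pair is $\frac12\langle1_J,\Pi1_J\rangle$ if its positions are adjacent and $\langle1_J,\Pi1_{J'}\rangle$ otherwise, for intervals $J,J'\subset I$. Define $f_\pi$ by replacing $\Pi$ with $\Id$ in these expressions. Since
\begin{equation}\label{eq:pair}
|\langle1_J,(\Id-\Pi)1_{J'}\rangle|\le\eps_I,
\end{equation}
we get \eqref{eq:kernel}.

Two pairs occur only if $\wa$ consists of four nonzero letters. Then $f_\pi^\Pi$ is a number. Call it $\theta_1,\theta_2,\theta_3$ for the pairings $\{12\}\{34\}$, $\{13\}\{24\}$, $\{14\}\{23\}$, respectively. Let $f=1_{\{t_1<t_2\}}$ on $I^2$, and let $f^\top$ be its transpose. Splitting a product of two simplices according to the six orderings of the variables gives
\[
\|\Pi^{\otimes2}f\|^2=4\theta_1+2\theta_2,\qquad \langle\Pi^{\otimes2}f,f^\top\rangle=2\theta_2+4\theta_3 .
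\]
Since $\|f-\Pi^{\otimes2}f\|^2\le2\eps_I|I|$, the left sides are within $2\eps_I|I|$ of $|I|^2/2$ and $0$, respectively. To find $\theta_3$, put $\eta_\tau=(\Id-\Pi)1_{[s,\tau]}$, where $I=[s,t]$. Integrating the inner pair first,
\[
\theta_3=\frac14\int_{I^2}\Pi(t_1,t_4)\Big(|t_1-t_4|-\|\eta_{t_1}-\eta_{t_4}\|^2\Big)\dd t_1\dd t_4 .
\]
The term with $|t_1-t_4|$ equals $\frac12\int_I\langle1_{[s,\tau]},\Pi1_{[\tau,t]}\rangle\,\dd\tau$, which is $O(\eps_I|I|)$ by \eqref{eq:pair}. In the other term, expand the square. We have $\|\eta_\tau\|^2\le\eps_I$, and $\Pi$ is a contraction on scalar and on Hilbert-valued $L^2$ functions. So this term is $O(\eps_I|I|)$ as well. It follows that $(\theta_1,\theta_2,\theta_3)=(|I|^2/8,0,0)+O(\eps_I|I|)$, and \eqref{eq:kernel} is proved.

Now let $\Pi$ run through the dyadic $\Pi_n$ in \eqref{eq:wick}. The left side tends to $S_I^\wa(W)$, and hence $S_I^\wa(W)=\sum_\pi\mathbf I_{j(\pi)}(f_\pi)$. For arbitrary $\Pi$ we conclude that
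\[
\cD^\wa_I=\sum_\pi\mathbf I_{j(\pi)}\big(\Pi^{\otimes j(\pi)}(f^\Pi_\pi-f_\pi)\big),
\]
and \eqref{eq:kernel} gives the second bound.

{\bf Step 3.} Let $k\ge5$, and assume the bound for smaller weights. If $I',I''$ are the two halves of $I$, Chen's identity gives
\[
\cD^\wa_I-\cD^\wa_{I'}-\cD^\wa_{I''}
=\sum_{\wa=\wb\wc}\Big(\cD^\wb_{I'}\bar S^\wc_{I''}+\bar S^\wb_{I'}\cD^\wc_{I''}+\cD^\wb_{I'}\cD^\wc_{I''}-\bE[\cU^\wb_{I'}\cU^\wc_{I''}\mid\cG]\Big),
\]
with $\wb,\wc$ nonempty. By H\"older's inequality, equivalence of moments and $\eps_I\le|I|$, the right side has $L^2$ norm at most $C\eps_I|I|^{k/2-1}$.

Iterate the subdivision. Generation $j$ contributes at most $C2^j\eps_I(2^{-j}|I|)^{k/2-1}$, which is summable because $k>4$. For fixed $\Pi$, the Cauchy--Schwarz inequality gives $\|S^\wa_J(W^\Pi)\|_2\le C_\Pi|J|^{k/2}$. Hence the sum of $\cD^\wa_J$ over the intervals $J$ of generation $j$ tends to zero. This proves the bound for weight $k$.
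\end{proof}

\section{Weak error via block signatures}\label{sec:weak}

\subsection{Block signatures}

Fix $L\ge3$. We work in the algebra generated by noncommuting symbols $\sx_0,\dots,\sx_d$, in which products of more than $L$ symbols vanish. The signature of a path on $[0,t]$ is $\mathbf S_t(w)=1+\sum_\wa S^\wa_{[0,t]}(w)\,\sx_{a_1}\cdots\sx_{a_l}$. Its logarithm is a Lie polynomial. Let $\fn$ be the space of Lie polynomials whose coefficient of $\sx_0$ is zero, and set
\[
y_t(w)=\log\big(e^{-t\sx_0}\mathbf S_t(w)\big)\in\fn .
\]
For $w=W$, the process $Q_t=\exp(y_t)$ solves
\begin{equation}\label{eq:group}
\dd Q_t=(Q_t\sx_0-\sx_0Q_t)\,\dd t+\sum_{j=1}^dQ_t\sx_j\circ\dd W_t^j .
\end{equation}
In the coordinate $y$, this is an SDE on $\fn$ with polynomial coefficients. Its flow and inverse flow are polynomial in the initial point and the iterated integrals. The diffusion fields are the left-invariant fields of $\sx_1,\dots,\sx_d$. The bracket of the drift with the left-invariant field of $\sx\in\fn$ is, up to sign, that of $[\sx_0,\sx]$. Since $\fn$ is the Lie ideal generated by $\sx_1,\dots,\sx_d$, the parabolic H\"ormander condition holds.

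We use the following form of the H\"ormander--Malliavin theorem~\cite[Section 4]{Hairer}. Suppose that the coefficients and their derivatives have polynomial growth, that the solution, its Jacobian and the inverse Jacobian have suprema in every $L^p$, and that the parabolic H\"ormander condition holds. Then the inverse Malliavin matrix at time $1$ lies in every $L^p$. This applies to $y_1(W)$.

For dyadic $m$, divide $[0,1]$ at the points $t_i=i/m$. Rescale the $i$-th block by putting $w^{[i]}_t=\sqrt m\,(w_{t_{i-1}+t/m}-w_{t_{i-1}})$ for $t\in[0,1]$, and define
\[
Y^m(w)=\big(y_1(w^{[1]}),\dots,y_1(w^{[m]})\big)\in\fn^m .
\]
The iterated integrals of length at most $L$ on each block are polynomials in $Y^m$. By Chen's identity, so is $Y^{m/2}$.

\begin{lemma}\label{lem:block}
There is an absolute constant $\beta>0$ with the following property. For each $L$ and $d$ there is a constant $C$ such that, for all $m$, all $\Pi$ and all bounded continuous $\psi:\fn^m\to\R$,
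\[
|\bE\psi(Y^m(W^\Pi))-\bE\psi(Y^m(W))|\le Cm^\beta\Big(\eps\,\|\psi(Y^m(W))\|_2+\eps^{3/2}\|\psi\|_\infty\Big).
\]
\end{lemma}

\begin{proof}
By mollification we may take $\psi\in C_b^\infty$. Put $F=Y^m(W)$, $G=Y^m(W^\Pi)$, $E=F-G$, and $F_s=F-sE$ for $s\in[0,1]$.

We write $Z=\cO(\delta)$ if $\|Z\|_{k,p}\le Cm^{c}\delta$ for all $k,p$, where $C$ may depend on $k,p,L,d$, but the exponent $c$ does not depend on $L$ or $d$. Vectors and matrices carry Euclidean norms. By H\"older's inequality, $\cO(\delta)\cO(\delta')=\cO(\delta\delta')$. Summation over coordinates preserves the notation, because $\dim\fn^m\le Cm$.

{\bf Step 1.} Each coordinate of $y_1$ is a polynomial in iterated integrals. By the shuffle product, it is a linear combination of iterated integrals, possibly of greater length. The coordinates of $Y^m$ are therefore fixed linear combinations of the variables $m^{|\wa|/2}S^\wa_{[t_{i-1},t_i]}$. Lemma~\ref{lem:iterated} gives
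\begin{equation}\label{eq:sizes}
F=\cO(1),\qquad E=\cO(\sqrt\eps),\qquad \bar E:=\bE[E\mid\cG]=\cO(\eps).
\end{equation}
The Malliavin matrix $\Gamma$ of $F$ is block diagonal. Each block has the law of the Malliavin matrix of $y_1(W)$, so $\Gamma^{-1}=\cO(1)$.

{\bf Step 2.} We set up an integration by parts formula for $F_s$. With $D$ the Malliavin derivative, let
\[
\Theta=\|DE\|^2\,\Tr\Gamma^{-1}=\cO(\eps).
\]
Choose a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac18,\infty)$, and put $\chi=\chi_0(\Theta)$. The function $(1-\chi_0(x))/x^N$ is of class $C_b^\infty$, so
\begin{equation}\label{eq:cutoff}
1-\chi=\cO(\eps^N)\quad\text{for each fixed }N.
\end{equation}
On $\{\Theta\le\frac14\}$ we have $\|D\langle a,E\rangle\|^2\le\frac14\langle a,\Gamma a\rangle$ for all vectors $a$. On this event the Malliavin matrix $\Gamma_s$ of $F_s$ is at least $\Gamma/4$. Consequently
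\[
\tilde\Gamma_s=\chi_0(\Theta/2)\Gamma_s+(1-\chi_0(\Theta/2))\Gamma\ \ge\ \Gamma/4
\]
everywhere. Thus $\tilde\Gamma_s^{-1}=\cO(1)$ uniformly in $s$, and $\tilde\Gamma_s=\Gamma_s$ on $\{\Theta\le\frac18\}$.

Call a random variable \emph{localized} if it vanishes on $\{\Theta>\frac18\}$. If $Z=\cO(\delta)$ is a localized vector and $D^*$ is the divergence operator, then
\begin{equation}\label{eq:ibp}
\bE\langle\nabla\psi(F_s),Z\rangle=\bE[\psi(F_s)H],\qquad H=D^*\Big(\sum_i(\tilde\Gamma_s^{-1}Z)_i\,DF_s^i\Big).
\end{equation}
The divergence is local and maps $\mathbb D^{k+1,p}$ continuously into $\mathbb D^{k,p}$~\cite[Sections 1.3 and 1.5]{Nualart}. Hence $H$ is localized and $H=\cO(\delta)$. In particular, \eqref{eq:ibp} can be iterated.

{\bf Step 3.} Taylor's formula at $G=F_1$ gives
\begin{equation}\label{eq:taylor}
\bE[\chi(\psi(F)-\psi(G))]=\bE\langle\nabla\psi(G),\chi E\rangle+\int_0^1s\,\bE\big[\chi\,\nabla^2\psi(F_s)[E,E]\big]\,\dd s .
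\end{equation}
We cannot replace $E$ by $\bar E$ in the first term, because $\chi$ is not $\cG$-measurable. Instead, take an independent Brownian motion $\tilde W$ and put $W'=W^\Pi+\tilde W-\tilde W^\Pi$. Let $E',\chi'$ be the variables $E,\chi$ computed from $W'$. Given $\cG$, the paths $W$ and $W'$ are independent and have the same law. Therefore
\[
\bE[\chi E'\mid\cG]=\bE[\chi\bar E\mid\cG],\qquad \bE[\chi\chi'(E-E')\mid\cG]=0 .
\]
It follows that $\bE\langle\nabla\psi(G),\chi E\rangle=\bE\langle\nabla\psi(G),Z\rangle$, where
\[
Z=\chi\big(\bar E+(1-\chi')(E-E')\big).
\]
This vector is localized. By \eqref{eq:sizes} and \eqref{eq:cutoff}, it is $\cO(\eps)$ on the Wiener space of $(W,\tilde W)$, where \eqref{eq:ibp} remains valid.

Apply \eqref{eq:ibp} once to the first term of \eqref{eq:taylor} and twice to the second. We obtain localized variables $H,H_s=\cO(\eps)$ such that
\begin{equation}\label{eq:weights}
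\bE[\chi(\psi(F)-\psi(G))]=\bE[\psi(F_1)H]+\int_0^1s\,\bE[\psi(F_s)H_s]\,\dd s .
\end{equation}

{\bf Step 4.} For any localized $H=\cO(\eps)$,
\[
\bE[\psi(F_s)H]=\bE[\psi(F)H]-\int_0^s\bE\langle\nabla\psi(F_\tau),HE\rangle\,\dd\tau .
\]
The first term is at most $Cm^c\eps\|\psi(F)\|_2$ in absolute value. Since $HE=\cO(\eps^{3/2})$ is localized, \eqref{eq:ibp} bounds the second by $Cm^c\eps^{3/2}\|\psi\|_\infty$. Insert these bounds in \eqref{eq:weights}, and remove $\chi$ using \eqref{eq:cutoff} with $N=2$. We have used finitely many exponents, none depending on $L$ or $d$. Let $\beta$ be the largest.
\end{proof}

\subsection{A criterion for weak order one}

\begin{definition}\label{def}
A family $(\cX^\Pi)$ of real random variables, indexed by the finite-rank projections, is \emph{signature-regular} if the following holds. For every $A>0$ there are $L$, $C$ and continuous functions $\psi_m:\fn^m\to[-m,m]$, $m=1,2,4,\dots$, such that
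\begin{equation}\label{eq:regular}
\sup_\Pi\|\cX^\Pi-\psi_m(Y^m(W^\Pi))\|_2\le Cm^{-A}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:one}
If $(\cX^\Pi)$ is signature-regular, then $\cX^\Pi$ converges in $L^2$ to a limit $\cX$ as $\eps(\Pi)\to0$, and
\[
|\bE\cX^\Pi-\bE\cX|\le C'\eps(\Pi).
\]
The constant $C'$ depends only on $d$ and on the values of $L$ and $C$ for $A=2\beta+2$.
\end{proposition}

\begin{proof}
By \eqref{eq:sizes}, $\psi_m(Y^m(W^\Pi))\to\psi_m(Y^m(W))$ in $L^2$ for each $m$. With \eqref{eq:regular}, this shows that $\cX^\Pi$ has a limit $\cX$, and that $\|\cX-\psi_m(Y^m(W))\|_2\le Cm^{-A}$.

Put $\Delta_1=\psi_1$ and $\Delta_m=\psi_m-\psi_{m/2}$, where $\psi_{m/2}$ is regarded as a function of $Y^m$. Then
\begin{equation}\label{eq:Delta}
\|\Delta_m\|_\infty\le2m,\qquad\|\Delta_m(Y^m(W))\|_2\le Cm^{-A}.
\end{equation}
Take $A=2\beta+2$, and let $M$ be the largest dyadic integer with $M^{A}\le1/\eps$. Write $\psi_M=\sum_{m\le M}\Delta_m$ and apply Lemma~\ref{lem:block} to each term. Summing over dyadic $m$,
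\[
|\bE\cX^\Pi-\bE\cX|\le CM^{-A}+C\sum_{m\le M}\big(\eps\,m^{\beta-A}+\eps^{3/2}m^{\beta+1}\big)\le C'\eps. \qedhere
\]
\end{proof}

\subsection{Expansion to every order}

For piecewise linear paths the blocks are independent, so we begin with one block. Let $\mu$ and $\mu_k$ be the laws of $y_1(W)$ and $y_1(W^{\Pi_k})$. The next lemma combines the method of~\cite{TT} with regularization by a kernel whose moments vanish, as in~\cite{BCP}.

\begin{lemma}\label{lem:oneblock}
For each $L$ there are functions $h_0=1,h_1,h_2,\dots\in L^2(\mu)$ such that, for every $R$,
\[
\Big\|\mu_k-\sum_{j<R}k^{-j}h_j\mu\Big\|_{\mathrm{TV}}\le C_Rk^{-R}.
\]
\end{lemma}

\begin{proof}
Put $\tau=1/k$, $F=y_1(W)$ and $G=y_1(W^{\Pi_k})$.

{\bf Step 1.} Let $\psi\in C_b^\infty(\fn)$. The sequence $y_{i\tau}(W^{\Pi_k})$ is a Markov chain, whose moments are bounded by Lemma~\ref{lem:iterated}. Its transition is the polynomial map
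\[
y\longmapsto y^+=\log\Big(e^{-\tau\sx_0}\,e^{y}\,e^{\tau\sx_0+\sqrt\tau\sum_{j\ge1}\zeta_j\sx_j}\Big),\qquad\zeta\sim\mathcal N(0,\Id).
\]
Let $\mathcal L$ be the generator of \eqref{eq:group}. Expand in $\sqrt\tau$; odd powers vanish by symmetry. For smooth $f$ with derivatives of polynomial growth, this gives
\begin{equation}\label{eq:onestep}
\bE f(t+\tau,y^+)=f+\tau(\partial_t+\mathcal L)f+\sum_{j=1}^R\tau^{j+1}\mathcal C_jf+O(\tau^{R+2}).
\end{equation}
The $\mathcal C_j$ are differential operators in $(t,y)$ with polynomial coefficients. The remainder has polynomial growth in $y$ and involves finitely many derivatives of $f$.

Let $y_s^{t,y}$ be the flow of \eqref{eq:group}, and define
\[
f_0(t,y)=\bE\psi(y_1^{t,y}),\qquad f_j(t,y)=\bE\int_t^1\sum_{i=1}^j\mathcal C_if_{j-i}(s,y_s^{t,y})\,\dd s .
\]
Then $(\partial_t+\mathcal L)f_j=-\sum_{i=1}^j\mathcal C_if_{j-i}$. We claim that $f_j$ and each of its derivatives is a finite sum
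\begin{equation}\label{eq:form}
\sum_\gamma\bE\big[Z_\gamma(t,y)\,\partial^\gamma\psi(y_1^{t,y})\big].
\end{equation}
Here $Z_\gamma(t,y)$ is a polynomial in $y$ that does not depend on $\psi$. Its coefficients depend on the increments of $W$ after $t$, and stay in a bounded subset of a finite sum of chaoses.

The claim follows by induction on $j$. The flow is itself a polynomial of this kind, so the form \eqref{eq:form} is preserved by differentiation in $y$ and by multiplication by polynomials. By the Markov property, it is also preserved by $f\mapsto\bE\int_t^1f(s,y^{t,y}_s)\,\dd s$. Time derivatives are eliminated with the equations for the $f_j$.

Apply \eqref{eq:onestep} to $f=\sum_{j\le R}\tau^jf_j$ and sum over the $k$ steps. All terms of orders $\tau,\dots,\tau^{R+1}$ cancel, and so
\begin{equation}\label{eq:smooth}
\Big|\bE\psi(G)-\sum_{j\le R}\tau^jf_j(0,0)\Big|\le C\tau^{R+1}\|\psi\|_{C^q}
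\end{equation}
for some integer $q\ge1$. Since $F$ is nondegenerate, integration by parts in \eqref{eq:form} gives $f_j(0,0)=\bE[\psi(F)H_j]$ with $H_j\in\mathbb D^\infty$ and $H_0=1$. Define $h_j(F)=\bE[H_j\mid F]$.

{\bf Step 2.} We replace $\|\psi\|_{C^q}$ by $\|\psi\|_\infty$. Assume $\|\psi\|_\infty\le1$. Let $\psi_\delta$ be the convolution of $\psi$, at scale $\delta$, with a Schwartz kernel of integral one whose moments of positive order vanish. Then $\|\psi_\delta\|_\infty\le C$ and $\|\psi_\delta\|_{C^q}\le C\delta^{-q}$.

Let $\chi$ be the cutoff from Lemma~\ref{lem:block}, with $m=1$. By repeated integration by parts, the functions
\[
y\mapsto\bE[\chi\,\psi(G+y)],\qquad y\mapsto\bE[H_j\,\psi(F+y)]
\]
have derivatives of every order bounded independently of $\psi$ and $k$. Replacing $\psi$ by $\psi_\delta$ therefore changes their values at $0$ by $O(\delta^N)$, for every $N$. Also $\bE(1-\chi)=O(\tau^N)$ by \eqref{eq:cutoff}. Applying \eqref{eq:smooth} to $\psi_\delta$ with $\delta=\tau^{1/q}$ proves the lemma.
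\end{proof}

\begin{proposition}\label{prop:all}
If $(\cX^\Pi)$ is signature-regular, there are numbers $c_1,c_2,\dots$ such that, for every $R$ and dyadic $n$,
\[
\bE\cX^{\Pi_n}=\bE\cX+\sum_{j=1}^{R-1}c_jn^{-j}+O(n^{-R}).
\]
\end{proposition}

\begin{proof}
Fix $R\ge1$, and take $\Delta_m$ as in \eqref{eq:Delta} with $A=2R+R(2R+1)$. Let $m^2\le n$ and $k=n/m$. The law of $Y^m(W^{\Pi_n})$ is $\mu_k^{\otimes m}$. Write $\mu_k=\mu+\nu$, where $\|\nu\|_{\mathrm{TV}}\le C/k$, and expand the tensor power.

The terms with at least $R$ factors $\nu$ have total variation at most
\[
\sum_{i\ge R}\frac{(Cm/k)^i}{i!}\le C\Big(\frac{m^2}{n}\Big)^R.
\]
For $i<R$ there are at most $m^i$ terms with $i$ factors $\nu$. In these, substitute the expansion of Lemma~\ref{lem:oneblock}, which for $\nu$ starts at order $1/k$. By the Cauchy--Schwarz inequality and \eqref{eq:Delta},
\[
\bE\Delta_m(Y^m(W^{\Pi_n}))=\sum_{j<R}c_{m,j}n^{-j}+O(m^{2R+1}n^{-R}),\qquad |c_{m,j}|\le Cm^{2j-A}.
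\]
The $c_{m,j}$ do not depend on $n$. The dyadic sums $c_j=\sum_mc_{m,j}$ converge, and $c_0=\bE\cX$.

Let $M$ be the largest dyadic integer with $M^{2R+1}\le n$, and sum over $m\le M$. The remainders add up to $O(n^{1-R})$. The tails of the series for $c_j$ and the error \eqref{eq:regular} are $O(M^{2R-A})=O(n^{-R})$. We have thus obtained an expansion with remainder $O(n^{1-R})$ for every $R$. The coefficients of such expansions are unique, so they do not depend on $R$.
\end{proof}

\section{Application to flows and to the inner optimization problem}\label{sec:apply}

\subsection{Pathwise estimates}

For an absolutely continuous path $x$, let $\|x\|_{[s,t]}$ be the homogeneous $\frac52$-variation norm of its step-two lift. Let $\Phi_{s,t}$ be the flow of $\dd Z=\sum_aV_a(Z)\,\dd x^a$, and write $\mathbf V=(V_a)$. The step-$L$ Euler map is
\[
\mathcal E_{s,t}(\zeta)=\zeta+\sum_{l=1}^L\sum_{\wa=a_1\cdots a_l}(V_{a_1}\cdots V_{a_l}\Id)(\zeta)\,S^\wa_{[s,t]}(x).
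\]
We use three facts from rough path theory~\cite[Chapter 10 and Section 9.4]{FV}.
\begin{enumerate}
\item[(R1)] $\sup|\Phi_{s,t}-\mathcal E_{s,t}|\le C\big(\|\mathbf V\|_{C^L}\|x\|_{[s,t]}\big)^{L+1/2}$, with $C$ depending only on $L$ and the dimensions.
\item[(R2)] If $\|x\|_{[s,t]}\le c$, then $\sup|\Phi_{s,t}-\Id|$ and the Lipschitz constant of $\Phi_{s,t}$ are bounded in terms of $c$, $\|\mathbf V\|_{C^3}$ and the dimensions.
\item[(R3)] For a pair of paths, $\|(x,x')\|_{[s,t]}\le C\big(\|x\|_{[s,t]}+\int_s^t|\dot x'|\big)$.
\end{enumerate}
By Lemma~\ref{lem:iterated} and Kolmogorov's criterion for rough paths~\cite[Appendix A]{FV}, the path $\tau\mapsto(\tau,W^\Pi_\tau)$ satisfies
\begin{equation}\label{eq:holder}
\|(\tau,W^\Pi)\|_{[s,t]}\le H_\Pi|t-s|^{2/5},\qquad H_\Pi\ge1,\qquad\sup_\Pi\|H_\Pi\|_p<\infty\quad(p<\infty).
\end{equation}
Consider now the controlled equation, with $C_b^\infty$ coefficients,
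\begin{equation}\label{eq:controlled}
\dot Z_t=V_0(Z_t)+\sum_{j=1}^dV_j(Z_t)\dot W^{\Pi,j}_t+B(Z_t)u_t .
\end{equation}
The following estimate uses the isoperimetric argument of Cass, Litterer and Lyons~\cite{CLL}.

\begin{lemma}\label{lem:lip}
There are random variables $N_\Pi\ge1$, with $\sup_\Pi\bE e^{\lambda N_\Pi}<\infty$ for all $\lambda$, such that the following holds for every $u\in L^1$. Between any two times, the flow of \eqref{eq:controlled} moves each point by at most $C(N_\Pi+\|u\|_{L^1})$, and its Lipschitz constant is at most $\exp(C(N_\Pi+\|u\|_{L^1}))$.
\end{lemma}

\begin{proof}
By \eqref{eq:holder}, there is a constant $c$ such that the set of coefficients $(\xi_i)$ in \eqref{eq:WPi} for which $\|(\tau,W^\Pi)\|_{[0,1]}\le c$ has Gaussian measure at least $1/2$. Let $N_\Pi-1$ be the Euclidean distance from $(\xi_i)$ to this set. By Gaussian isoperimetry, it has Gaussian tails uniformly in $\Pi$.

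We can write $W^\Pi=w+w'$ with $\|(\tau,w)\|_{[0,1]}\le c$ and $\int_0^1|\dot w'|\le N_\Pi$. Split $[0,1]$ into at most $1+N_\Pi+\|u\|_{L^1}$ intervals, on each of which $\int(|\dot w'|+|u|)\le1$. Regard \eqref{eq:controlled} as driven by $(\tau,w,w',\int u)$, and apply (R3) and (R2) on each interval.
\end{proof}

\subsection{Stochastic flows}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Normalize $\varphi$ so that $[\varphi]_\alpha\le1$ and $\varphi(\Id)=0$. By Lemma~\ref{lem:lip}, $\cX^\Pi=\varphi(\Phi^\Pi)$ has moments of all orders, uniformly in $\Pi$.

Let $\hat\Phi_m=\mathcal E_{t_{m-1},t_m}\circ\dots\circ\mathcal E_{t_0,t_1}$. This is a continuous function of $Y^m$ with values in $C(K;\R^{d'})$. Replace the exact flows on the blocks by Euler maps, starting from the first block. Each local error is then propagated by an exact flow. By (R1), \eqref{eq:holder} and Lemma~\ref{lem:lip},
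\[
\sup|\Phi^\Pi-\hat\Phi_m|\le Ce^{CN_\Pi}H_\Pi^{L+1}m^{1-2L/5}.
\]
Let $\psi_m$ be $\varphi(\hat\Phi_m)$ truncated to $[-m,m]$. Then
\[
|\cX^\Pi-\psi_m|\le|\cX^\Pi|1_{\{|\cX^\Pi|>m\}}+\sup|\Phi^\Pi-\hat\Phi_m|^\alpha .
\]
For $L$ large this gives \eqref{eq:regular}, with constants independent of $\varphi$. By the Wong--Zakai theorem for flows~\cite[Chapter 17]{FV}, the limit $\cX$ is $\varphi(\Phi)$. Propositions~\ref{prop:one} and~\ref{prop:all} now give (a) and (b).
\end{proof}

\subsection{The inner optimization problem}

The inner value is a minimum over characteristics. This is the generalized Lax formula of~\cite{CDOY,YD}. Theorem~\ref{thm:flow} does not apply to the characteristic flow, whose vector fields are unbounded in the adjoint variable. We therefore use the formula on one block at a time, and propagate the errors by the contraction property of dynamic programming. The generalized Hopf formula of~\cite{LY} is not used.

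\begin{proof}[Proof of Theorem~\ref{thm:control}]
{\bf Step 1.} Enlarge the state to $Z=(t,x,x')$, where $x'$ accumulates all the running cost in \eqref{eq:inner} except $\ell(u)$. By Assumption~\ref{ass}, $Z$ solves an equation of the form \eqref{eq:controlled}. Put $\bar g(Z)=g(x)+x'$ and
\[
\bar v(s,\zeta)=\inf_u\Big\{\bar g(Z_1)+\int_s^1\ell(u_t)\,\dd t\ :\ Z_s=\zeta\Big\}.
\]
Then $v^\Pi(x)=\bar v(0,(0,x,0))$.

Since $\ell^*$ has quadratic growth, $\ell(u)\ge c|u|^2-C$ for some $c>0$. Also $\ell$ is finite at $u^0=\nabla\ell^*(0)$. By Lemma~\ref{lem:lip}, any control that does at least as well as the constant control $u^0$ satisfies
\[
c\|u\|_{L^2}^2\le C(N_\Pi+\|u\|_{L^1}),\qquad\text{and hence}\qquad\|u\|_{L^2}\le CN_\Pi .
\]
The terminal state is weakly continuous in $u\in L^2$, and $\int\ell(u)$ is weakly lower semicontinuous. So an optimal control exists from every $(s,\zeta)$. Using it from a second initial point, and applying Lemma~\ref{lem:lip} again, we get
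\begin{equation}\label{eq:vbounds}
\sup|\bar v(s,\cdot)-\bar g|\le CN_\Pi,\qquad\operatorname{Lip}\bar v(s,\cdot)\le\Lambda_\Pi:=Ce^{CN_\Pi}.
\end{equation}

{\bf Step 2.} Suppose for now that $\bar g$ is $C^1$. Along an optimal trajectory, let $p_t=(\nabla\Phi_{t,1}(Z_t))^\top\nabla\bar g(Z_1)$, where $\Phi$ is the flow for the optimal control. By Lemma~\ref{lem:lip}, $|p_t|\le\Lambda_\Pi$. The $L^2$ gradient of $u\mapsto\bar g(Z_1)$ is $B(Z_t)^\top p_t$. Since $\ell$ is convex, optimality gives $-B(Z_t)^\top p_t\in\partial\ell(u_t)$ almost everywhere, that is,
\[
u_t=\hat u(Z_t,p_t),\qquad\hat u(\zeta,p):=\nabla\ell^*(-B(\zeta)^\top p).
\]
For $\rho\ge1$ put $\kappa(p)=p\,\kappa_0(p/\rho)$, where $\kappa_0$ is a fixed smooth function of compact support that equals $1$ on the unit ball. Let $B_a$ be the columns of $B$. Consider the truncated characteristic system
\begin{equation}\label{eq:char}
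\begin{aligned}
\dot Z&=V_0(Z)+\sum_jV_j(Z)\dot W^{\Pi,j}+B(Z)u,\qquad\quad \dot{\mathsf c}=\ell(u),\qquad\quad u=\hat u(Z,\kappa(p)),\\
\dot p&=-\Big(\nabla V_0(Z)+\sum_j\nabla V_j(Z)\dot W^{\Pi,j}+\sum_a\nabla B_a(Z)u^a\Big)^{\!\top}\kappa(p).
\end{aligned}
\end{equation}
The function $q=-B(Z)^\top\kappa(p)$ and its derivatives are $O(\rho)$. Moreover $u=\nabla\ell^*(q)$ and $\ell(u)=\langle q,u\rangle-\ell^*(q)$. The vector fields of \eqref{eq:char} are therefore smooth, with $C^L$ norm at most $C\rho^{L+1}$.

Let $Z^i(\zeta,p)$ and $\mathsf c^i(\zeta,p)$ be the values at time $t_i$ when \eqref{eq:char} starts at $t_{i-1}$ from $Z=\zeta$, adjoint $p$ and $\mathsf c=0$. On the event $\{\Lambda_\Pi\le\rho\}$, we claim that
\begin{equation}\label{eq:lax}
\bar v(t_{i-1},\zeta)=\min_{|p|\le\rho}\big\{\bar v(t_i,Z^i(\zeta,p))+\mathsf c^i(\zeta,p)\big\}.
\end{equation}
Every solution of \eqref{eq:char} defines an admissible control on the block, with cost $\mathsf c^i$. Dynamic programming thus gives the inequality $\le$. An optimal trajectory has $|p_t|\le\rho$, so it solves \eqref{eq:char} and gives equality.

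Both sides of \eqref{eq:lax} are $1$-Lipschitz in $\bar g$ for the supremum norm. Mollification does not increase the Lipschitz constant of $\bar g$. Hence \eqref{eq:lax} holds without the $C^1$ assumption.

{\bf Step 3.} Choose $\rho=m^{1/(5(L+1))}$. Let $\hat Z^i,\hat{\mathsf c}^i$ be the components of the step-$L$ Euler map of \eqref{eq:char} that correspond to $Z^i,\mathsf c^i$. By (R1) and \eqref{eq:holder},
\begin{equation}\label{eq:local}
\sup|Z^i-\hat Z^i|+\sup|\mathsf c^i-\hat{\mathsf c}^i|\le CH_\Pi^{L+1}m^{-L/5}.
\end{equation}
Define
\[
\mathcal T_if(\zeta)=\min_{|p|\le\rho}\big\{f(\hat Z^i(\zeta,p))+\hat{\mathsf c}^i(\zeta,p)\big\},\qquad
\hat v_m(x)=(\mathcal T_1\cdots\mathcal T_m\bar g)(0,x,0).
\]
The minima are over a compact set, so $\hat v_m$ is a continuous function of $Y^m$ with values in $C(K)$. Each $\mathcal T_i$ satisfies $\sup|\mathcal T_if-\mathcal T_if'|\le\sup|f-f'|$. On $\{\Lambda_\Pi\le\rho\}$, \eqref{eq:vbounds}, \eqref{eq:lax} and \eqref{eq:local} therefore give
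\begin{equation}\label{eq:global}
\sup|v^\Pi-\hat v_m|\le\sum_{i=1}^m\sup|\bar v(t_{i-1},\cdot)-\mathcal T_i\bar v(t_i,\cdot)|\le CH_\Pi^{L+1}m^{2-L/5}.
\end{equation}
Since $\Lambda_\Pi$ has moments of all orders, $\sup_\Pi\bP(\Lambda_\Pi>\rho)=O(m^{-N})$ for every $N$.

{\bf Step 4.} By \eqref{eq:global}, $v^\Pi-\hat v_m\to0$ in probability in $C(K)$ as $m\to\infty$, uniformly in $\Pi$. For fixed $m$, $Y^m(W^\Pi)\to Y^m(W)$ as $\eps(\Pi)\to0$. Hence $v^\Pi$ is Cauchy in probability and has a limit $v$.

Normalize $\varphi$ so that $[\varphi]_\alpha\le1$ and $\varphi(g|_K)=0$. By \eqref{eq:vbounds}, $\cX^\Pi=\varphi(v^\Pi)$ has moments of all orders, uniformly in $\Pi$. Let $\psi_m$ be $\varphi(\hat v_m)$ truncated to $[-m,m]$. Then
\[
|\cX^\Pi-\psi_m|\le|\cX^\Pi|1_{\{|\cX^\Pi|>m\}}+2m\,1_{\{\Lambda_\Pi>\rho\}}+\big(CH_\Pi^{L+1}m^{2-L/5}\big)^\alpha .
\]
For $L$ large this gives \eqref{eq:regular}, with constants independent of $\varphi$. The limit $\cX$ is $\varphi(v)$, and Propositions~\ref{prop:one} and~\ref{prop:all} complete the proof.
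\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Order one is attained}

Take $d=1$, $x_0=0$, $\sigma=1$, $b=0$, $z=0$, $r(x,u)=u^2/2$ and $g=\cos$. Then $v(0)=\cos W_1$ and $V=V_{\mathrm{lower}}=e^{-1/2}$. For the Karhunen--Lo\`eve truncation, $W_1-W_1^\Pi$ is independent of $W^\Pi$ and has variance
\[
s_n=\sum_{i\ge n}\frac{2}{(i+\frac12)^2\pi^2}\sim\frac2{\pi^2n}.
\]
Hence $\|v_n(0)-v(0)\|_2$ is of exact order $n^{-1/2}$, while
\[
\bE v_n(0)-V=e^{-1/2}(e^{s_n/2}-1)\sim\frac{e^{-1/2}}{\pi^2n}.
\]
So the rate in part (a) is optimal. The bias is positive, which shows that the truncated dual value can exceed $V$.

\subsection{The Euler scheme has a lower order}\label{sec:euler}

Let $\dd Z=\mathrm iZ\circ\dd W$ in $\mathbb C=\R^2$, with $Z_0=1$ and the vector field cut off outside a large disc. Then $|Z_1|=1$. Until it leaves the disc, the Euler--Maruyama scheme with step $\tau=1/n$ satisfies
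\[
|Z^{\mathrm E}_{j}|^2=\prod_{i\le j}\Big(1+(\Delta_iW)^2-\tau+\frac{\tau^2}4\Big).
\]
The probability of leaving tends to zero, and $\sqrt n\,(|Z^{\mathrm E}_n|-1)$ converges in law to $\mathcal N(0,\frac12)$. For the Lipschitz function $\varphi(\zeta)=\big||\zeta|-1\big|$, the weak error is thus at least $cn^{-1/2}$. Theorem~\ref{thm:flow} depends on solving the equation along the approximate path.

\subsection{Measurability does not suffice}

Let $\dd Z^1=\dd W$ and $\dd Z^2=f(Z^1)\,\dd t$, with $Z_0=0$. Here $f\in C_b^\infty$ vanishes on $(-\infty,1]$ and is positive on $(1,\infty)$. For the test function $1_{\{Z^2_1>0\}}$ and the projection $\Pi_n$, the weak error is
\[
\bP\Big(\max_{t\le1}W_t>1\Big)-\bP\Big(\max_{i\le n}W_{i/n}>1\Big).
\]
This is of exact order $n^{-1/2}$~\cite{BGK}. Without a nondegeneracy condition, H\"older continuity in Theorem~\ref{thm:flow} cannot be weakened to bounded measurability.

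\section{Conclusion}\label{sec:conclusion}

For the smooth control problems of Assumption~\ref{ass}, the Karhunen--Lo\`eve truncation used in~\cite{LY} has bias $O(1/n)$, in spite of shocks and degenerate noise. With dyadic piecewise linear paths, extrapolation reduces the bias to any power of $1/n$. Both statements come from one criterion, which also covers H\"older functionals of the terminal flow of any SDE with $C_b^\infty$ vector fields.

Several questions remain. We have not tracked how the constants depend on the dimension. Our results concern the exact value of the truncated inner problem, so the error of the inner solver must be added to them. We have not treated unbounded coefficients, as in linear quadratic problems, or nonsmooth Hamiltonians, as in bang-bang control. In the second case the characteristics no longer solve a smooth equation, and we do not know whether the weak order is still one.

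\end{document}
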